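\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{bubble}{Gaussian Multi-Bubble Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Optimal Quantization with Source-Independent Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subtractive dither makes the error of a uniform quantizer independent of the source, at a considerable cost in rate. We ask whether any other entropy coded randomized quantizer provides independence more cheaply. For scalar sources with a unimodal density, symmetric or not, the answer is negative: at every mean squared error, the conventional dithered quantizer has exactly the least rate. The proof rests on a rearrangement inequality for asymmetric unimodal kernels. For white Gaussian vectors at low rate, the answer is positive in every dimension $n\geq2$. We show that, for fixed $n$ and distortion $D\to\infty$, the least rate per vector is asymptotic to $c\,n\sqrt{n/((n+2)D)}$ for an explicit constant $c$. This is the rate that a tiling by balls would give. It is attained by a nonuniform quantizer whose error is exactly independent of its input, and by no shift-invariant quantizer, in particular by no dithered lattice. If the dimension tends to infinity after the rate tends to zero, the loss of the best shift-invariant quantizer tends to exactly $\sqrt2$ in rate, or a factor of two in distortion.
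\end{abstract}

\begin{IEEEkeywords}
Source coding, dithered quantization, entropy coded quantization, channel simulation, rearrangement, Gaussian isoperimetry.
\end{IEEEkeywords}

\section{Introduction}

A uniform quantizer with subtractive dither acts as an additive noise channel: its error is independent of its input \cite{roberts,schuchman,gray}. This property makes the linear analysis of a compression system exact, and it underlies the theory of universal quantization \cite{ziv,zf}. It is also expensive, especially at low rates.

Good deterministic quantizers adapt their cells to the source, so it is natural to suspect that the uniform cells are responsible for this loss. Akyol and Rose \cite{ar} therefore introduced nonuniform dithered quantizers, in which the dither is applied in a companded domain. These perform much better, but their error is no longer independent of the source, and the constraint is relaxed to zero correlation. For independence itself, \cite{ar} studies the limit of infinite dimension. This leaves open the question behind that work. Can a nonuniform quantizer of a given dimension keep the error independent and still improve on uniform dithering? More generally, which quantizer with independent error is optimal?

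The answers known to us hold at high resolution or up to an additive gap. Uniform quantization is optimal among entropy coded scalar quantizers at high resolution \cite{gish}, and dithered quantization is within a constant of the rate-distortion function at all rates \cite{ziv,zf}. The closest work treats a \emph{prescribed} error law. Hegazy and Li \cite{hl} showed that, for a unimodal scalar error, a dithered quantizer with a random step is optimal at high resolution. Ling and Li \cite{ll} determined the high resolution limit for vectors to within one nat. General one-shot bounds for simulating a prescribed channel appear in \cite{leg,gf}; see \cite{fg} for a recent survey.

In this paper we optimize over all entropy coded randomized quantizers and all error laws, under mean squared error (MSE). We obtain three results.
\begin{enumerate}
\item For every scalar source with a unimodal density, the conventional dithered quantizer is optimal at every rate, and essentially uniquely so (Theorem~\ref{t1}). Its loss is thus the price of independence, and not of uniform cells. Unimodality cannot be dropped.
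\item For a white Gaussian source of any fixed dimension, we find the exact first-order behavior of the optimum as the rate per vector tends to zero (Theorem~\ref{t2}). It is that of spherical cells, although these do not tile space.
\item In the same limit, all shift-invariant quantizers are strictly suboptimal once the dimension exceeds one. Their loss tends to 3 dB as the dimension then grows (Theorem~\ref{t3}). This class contains the dithered lattices and the quantizers of \cite{hl,ll}.
\end{enumerate}

The paper is organized as follows. Section II gives the setting and a known lower bound on the rate. Section III solves the scalar problem. Section IV constructs the nonuniform vector quantizer and proves its optimality at low rate. Section V analyzes shift-invariant quantizers. We discuss the results in Section VI.

\section{Review of Dithered Quantization}

\subsection{Notation and Preliminaries}

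Logarithms are natural. We write $|x|$ for the Euclidean norm of a vector, $|A|$ for the Lebesgue measure of a set, and $u_+=\max(u,0)$. For $0\le u\le1$ let $\ell(u)=-u\log u$ and $H_b(u)=\ell(u)+\ell(1-u)$. The standard Gaussian measure on $\R^n$ and its density are both denoted by $\gamma$, and $\Phi$ is the standard normal distribution function. The constant
\begin{equation}
c=\int_{-\infty}^{\infty}\ell(\Phi(u))\,du=\int_0^\infty H_b(\Phi(-u))\,du\approx0.903
\end{equation}
appears throughout.

A density on $\R$ is \emph{unimodal} if it is nondecreasing to the left of some point, called the mode, and nonincreasing to its right. It may be unbounded, and no moments are assumed.

\subsection{Randomized Quantizers}

Let the source $X\in\R^n$ have law $\mu$ and density $p$. A \emph{randomized quantizer} consists of a random state $Z$, independent of $X$, and a jointly measurable map $(x,z)\mapsto Q_z(x)\in\R^n$ whose range is countable for each $z$. Its cells are the sets $Q_z^{-1}(y)$, and they may have any shape. The reconstruction, the error and the rate per vector are
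\begin{equation}
\hat X=Q_Z(X),\qquad S=\hat X-X,\qquad R=H(\hat X|Z).
\end{equation}
Private randomness at either terminal may be included in $Z$, since conditioning does not increase entropy. We study
\begin{equation}
R^*(D)=\inf\{R:\ S\text{ is independent of }X,\ \E|S|^2\le D\}.
\end{equation}

A quantizer is \emph{shift-invariant} if, for each $\tau\in\R^n$, the random maps $Q_Z(\cdot+\tau)-\tau$ and $Q_Z(\cdot)$ have the same finite-dimensional distributions. Its error then has the same law at every input. Its rate is also the same for all sources $X+\tau$.\footnote{If $X_1,X_2,\dots$ are independent copies of the source, the probability of the cell containing $X_1$ is the limiting frequency of $Q_Z(X_1)$ among the $Q_Z(X_j)$. The rate is therefore determined by the finite-dimensional distributions.} Let $R^{\rm si}(D)$ be the infimum restricted to these quantizers.

For a set of finite measure, define the cost
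\begin{equation}
\cC(A)=\int\ell\big(\mu(y-A)\big)\,dy=\int\ell\big((p*1_A)(y)\big)\,dy .
\end{equation}
The conventional dithered quantizer maps a scalar to the nearest point of $\Delta\mathbb Z+Z$, where $Z$ is uniform on $[0,\Delta)$. Its error $N$ is uniform on $(-\Delta/2,\Delta/2)$ and independent of $X$. Averaging over $Z$ gives its rate \cite{zf}:
\begin{equation}\label{zfrate}
r(\Delta)=\cC([0,\Delta])/\Delta=h(X+N)-\log\Delta .
\end{equation}

\subsection{A Lower Bound on the Rate}

The first lemma is the functional representation bound of Li and El Gamal \cite{leg} (see also \cite{gf}), specialized to additive noise. We include a proof for our setting.

\begin{lemma}\label{l1}
If $S$ is independent of $X$ and $R<\infty$, then $S$ has a density $f$. With $L_t=\{f>t\}$,
\begin{equation}\label{layer}
R\ge\int_0^\infty\cC(L_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
We have $I(X;\hat X)\le I(X;\hat X|Z)=R<\infty$. Hence, for $\mu$-almost every $x$, the law of $x+S$ is absolutely continuous with respect to that of $X+S$. The latter has a density, so $S$ has one.

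Let $U$ be an independent uniform variable on $[0,1]$, and rank the inputs by likelihood:
\[
V(x,y)=\mu\{x':f(y-x')>f(y-x)\}+U\mu\{x':f(y-x')=f(y-x)\}.
\]
For fixed $y$, the variable $V(X,y)$ is uniform on $[0,1]$. Moreover, the event $X\in y-L_t$ coincides almost surely with $V(X,y)\le m(y,t)$, where $m(y,t)=\mu(y-L_t)$. The pair $(X,\hat X)$ has law $\mu(dx)f(y-x)dy$, and $f=\int_0^\infty1_{L_t}dt$. Since $\iint m\,dy\,dt=1$,
\[
\E[-\log V(X,\hat X)]=\iint\!\int_0^{m(y,t)}(-\log v)\,dv\,dy\,dt=1+\int_0^\infty\cC(L_t)\,dt .
\]
Now condition on $(Z,\hat X)$, and let $\pi$ be the probability of the selected cell. Then $X$ has law $\mu$ conditioned on that cell, so $V(X,\hat X)$ has a density bounded by $1/\pi$. The conditional mean of $-\log V$ is thus at most its value for the uniform law on $[0,\pi]$, which is $1-\log\pi$. Finally, $\E[-\log\pi]=R$.
\end{proof}

We will compare costs by the usual majorization argument.

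\begin{lemma}\label{l2}
Let $|A|=|A'|<\infty$. Suppose that for every $B$ with $0<|B|<\infty$ there is a set $B'$ with $|B'|=|B|$ and $\int_Bp*1_A\le\int_{B'}p*1_{A'}$. Then $\cC(A)\ge\cC(A')$.
\end{lemma}

\begin{proof}
Taking $B=\{p*1_A>u\}$ gives $\int(p*1_A-u)_+\le\int(p*1_{A'}-u)_+$ for all $u>0$. Both convolutions have integral $|A|$, so $\int\min(p*1_A,u)\ge\int\min(p*1_{A'},u)$. Integrate this against $du/u$ on $(0,1)$, and use $\int_0^1\min(v,u)\,du/u=\ell(v)+v$.
\end{proof}

\section{Optimal Scalar Quantizer}

In this section $n=1$ and $p$ is unimodal. We place its mode at $0$. The bound (\ref{layer}) views the error as a mixture of uniform laws on arbitrary sets. We show first that these sets are best taken to be intervals, and then that mixing different lengths does not help.

\subsection{Optimal Cell Shape}

For symmetric $p$, the next lemma follows from the Riesz rearrangement inequality \cite{liebloss}; see \cite{wm} for its entropic forms. For log-concave $p$, it follows from results on the dispersive order \cite{lt}. Neither argument covers a general unimodal density.

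\begin{lemma}\label{l3}
If $0<|A|<\infty$ and $I$ is an interval of length $|A|$, then $\cC(A)\ge\cC(I)$.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma~\ref{l2}. Let $\alpha=|A|$, $\beta=|B|$, and
\[
k(x)=|B\cap(A+x)|,\qquad K(x)=\int_{-\infty}^xk=|\{(a,b)\in A\times B:b-a\le x\}|.
\]
Then $\int_Bp*1_A=\int pk$.

Fix $x$. The pairs $(a,b)$ for which both $a+x$ and $b$ lie in $B\cap(A+x)$ form a subset of $A\times B$ of area $k(x)^2$. By symmetry, $b\le a+x$ on exactly half of it. Hence $K(x)$ and $\alpha\beta-K(x)$ are both at least $k(x)^2/2$. Also $k\le\min(\alpha,\beta)$. Therefore
\begin{equation}\label{ode}
k\le\Theta(K),\qquad\Theta(u)=\min\big\{\sqrt{2u},\ \alpha,\ \beta,\ \sqrt{2(\alpha\beta-u)}\big\}.
\end{equation}
Let $\Psi(u)=\int_{K(0)}^udv/\Theta(v)$, which is finite on $[0,\alpha\beta]$. With the convention $0/0=0$, we have $\Psi(K(x))=\int_0^xk/\Theta(K)$. By (\ref{ode}), this number lies between $0$ and $x$. Unimodality gives
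\begin{equation}\label{contract}
\int p(x)k(x)\,dx\le\int p\big(\Psi(K(x))\big)k(x)\,dx=\int_0^{\alpha\beta}p(\Psi(u))\,du .
\end{equation}

Let $k_0,K_0$ be the corresponding functions for $I$ and an interval $J$ of length $\beta$. The graph of $k_0$ is a trapezoid with slopes $\pm1$ and height $\min(\alpha,\beta)$, so $k_0=\Theta(K_0)$. The inverse of $K_0$ on $(0,\alpha\beta)$ thus equals $\Psi$ plus a constant. Translate $J$ so that this constant vanishes. The right side of (\ref{contract}) then equals $\int pk_0=\int_Jp*1_I$.
\end{proof}

\subsection{Optimal Step Size}

\begin{lemma}\label{l4}
Either $r(\Delta)=\infty$ for all $\Delta>0$, or $r$ is finite and is a strictly decreasing, strictly convex function of $\Delta^2$.
\end{lemma}

\begin{proof}
Partition $(0,1)$ into intervals of lengths $m_i$. If $v$ lies in the interval with left endpoint $w$, then $\int_0^wdu/(v-u)=\log v-\log(v-w)$. Integrating over $v$ gives
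\[
\sum_i\ell(m_i)=\iint_{u<v}\frac{1\{u,v\text{ lie in different intervals}\}}{v-u}\,du\,dv .
\]
Apply this to the images of the quantizer cells under the distribution function of $X$. The dithered grid separates $a$ from $a+t$ with probability $\min(t/\Delta,1)$. Hence
\begin{equation}\label{kappa}
r(\Delta)=\int_0^\infty\min(t/\Delta,1)\,\kappa(t)\,dt,\qquad
\kappa(t)=\int\frac{p(a)p(a+t)}{\mu[a,a+t]}\,da,
\end{equation}
where again $0/0=0$. Split $\kappa$ according to whether $[a,a+t]$ lies to the right of the mode, lies to its left, or contains it. In the last part substitute $a=-ut$. This gives
\[
\frac{\kappa(t)}t=\frac1t\int_0^\infty\frac{p(a)p(a+t)}{\mu[a,a+t]}\,da
+\frac1t\int_{-\infty}^0\frac{p(b-t)p(b)}{\mu[b-t,b]}\,db
+\int_0^1\frac{p(-ut)\,p((1-u)t)}{\mu[-ut,(1-u)t]}\,du .
\]
Every numerator is nonincreasing in $t$ and every denominator is nondecreasing. So $\kappa(t)/t$ is nonincreasing.

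Unimodality also gives $\mu[a,a+t]\ge t\min(p(a),p(a+t))$, whence $\kappa(t)\le2/t$. By (\ref{kappa}), $r$ is therefore finite everywhere or nowhere. Assume it is finite. Since $\kappa(t)/t$ decreases to zero, there is a measure $\nu$ on $(0,\infty)$ with $\kappa(t)/t=\nu(t,\infty)$ for almost all $t$. Then
\[
r(\Delta)=\int r_s(\Delta)\,\nu(ds),\qquad
r_s(\Delta)=\int_0^st\min(t/\Delta,1)\,dt=
\begin{cases}s^2/2-\Delta^2/6,&\Delta\le s,\\ s^3/(3\Delta),&\Delta\ge s.\end{cases}
\]
As a function of $\Delta^2$, each $r_s$ is continuously differentiable, strictly decreasing and convex. It is strictly convex for $\Delta>s$.

It remains to see that $\nu(0,s)>0$ for all $s>0$. Otherwise $\kappa$ would be bounded near $0$, and $r$ would be bounded by (\ref{kappa}). But $r(\Delta)\ge-\log\sup_a\mu[a,a+\Delta]$, which tends to infinity as $\Delta\to0$.
\end{proof}

\subsection{Optimality of Uniform Dithering}

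We can now prove the main result on scalar quantization.

\begin{theorem}\label{t1}
Let $X$ be a scalar source with a unimodal density. For every $D>0$,
\begin{equation}
R^*(D)=h(X+N)-\log\Delta,\qquad\Delta=\sqrt{12D},
\end{equation}
where $N$ is uniform on $(-\Delta/2,\Delta/2)$ and independent of $X$. The conventional dithered quantizer attains this rate. If the rate is finite, every optimal quantizer has error distributed as $N$, and its selected cell is almost surely $[\hat X-\Delta/2,\hat X+\Delta/2]$, up to a $\mu$-null set.
\end{theorem}

\begin{proof}
Achievability is (\ref{zfrate}). Consider any admissible quantizer of finite rate, with error density $f$. Let $T$ have density $|L_t|$ on $(0,\infty)$, and put $\Delta_T=|L_T|$. The centered interval has the least second moment among sets of given measure, so
\begin{equation}\label{moment}
D\ge\int_0^\infty\!\!\int_{L_t}s^2\,ds\,dt\ge\int_0^\infty\frac{|L_t|^3}{12}\,dt=\frac{\E\Delta_T^2}{12}.
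\end{equation}
Lemmas~\ref{l1} and \ref{l3} give $R\ge\E r(\Delta_T)$. In particular, $r$ is finite. Lemma~\ref{l4} and (\ref{moment}) now give
\begin{equation}\label{chain}
R\ge\E\,r(\Delta_T)\ge r\Big(\sqrt{\E\Delta_T^2}\Big)\ge r(\Delta).
\end{equation}

Suppose $R=r(\Delta)$. Strict convexity and strict monotonicity force $\Delta_T=\Delta$ almost surely. Equality then holds in (\ref{moment}), so $f$ is uniform on $I=[-\Delta/2,\Delta/2]$. The selected cell is therefore contained in $\hat X+I$ up to a $\mu$-null set, and its probability satisfies $\pi\le\mu(\hat X+I)$. The variable $\hat X$ has density $\mu(y+I)/\Delta$, so
\[
\E[-\log\mu(\hat X+I)]=r(\Delta)=\E[-\log\pi].
\]
Hence $\pi=\mu(\hat X+I)$ almost surely.
\end{proof}

\textbf{Note}: The first inequality in (\ref{chain}) does not involve the distortion measure. Thus, for any distortion that is nondecreasing in $|S|$, a quantizer with independent error is matched or improved by a conventional dithered quantizer with the random step $\Delta_T$.

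\textbf{Note}: The theorem can fail with two modes. Let $X$ be uniform on $[0,\delta]\cup[1,1+\delta]$. The translates of $A=[0,\frac12)\cup[1,\frac32)$ by $\{0,\frac12\}+2\mathbb Z$ tile the line. Shift this tiling by a dither uniform on $[0,2)$, and reconstruct each tile at its center of symmetry. The error is uniform on a centered copy of $A$ for every input, and $D=13/48$. As $\delta\to0$, the rate tends to $(\log2)/2$. The conventional quantizer with the same MSE has $\Delta=\sqrt{13}/2<2$, and its rate tends to the larger value $(\log2)/\Delta$.

\section{Nonuniform Dithered Vector Quantizer}

From here on, $X\sim\mathcal N(0,I_n)$. Quantizing $X$ with distortion $D$ is equivalent to quantizing $\epsilon X$ with distortion $d=\epsilon^2D$. We may thus study low rates by fixing any convenient $d$ and letting $\epsilon\to0$. Under this scaling,
\begin{equation}\label{scale}
R\sqrt D=(R/\epsilon)\sqrt d .
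\end{equation}

\subsection{Construction}

At low rate the source is small compared with the cells, and it seldom meets more than two of them. Two balls can be made to touch, even though balls cannot fill space. The idea is to place two opposite cells around the source, and to restore exact independence by a correction that is rarely used.

Let $f$ be an even, positive, twice continuously differentiable density such that
\begin{equation}\label{reg}
|\nabla f|\le Lf,\qquad\|\nabla^2f\|\le Lf
\end{equation}
for some $L$. Put $v=-\nabla\log f$, which is odd. The state $Z$ consists of independent variables $W,W_1,W_2,\dots$ with density $f$, a dither $U$ uniform on $[-1,1]$, and $U_0,U_1,\dots$ uniform on $[0,1]$. An input $x$ is quantized in two steps.

\subsubsection{Dithered sign}
Set $Y_0=W$ if $\ip{v(W)}{x}>U$, and $Y_0=-W$ otherwise. As in the standard representation of skew-symmetric laws \cite{ac}, $Y_0$ has density
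\[
q_x(y)=f(y)\big(1+[\ip{v(y)}{x}]\big),
\]
where $[\,\cdot\,]$ denotes clipping to $[-1,1]$. For some constant $C$ depending only on $L$,
\begin{equation}\label{taylor}
|f(y-x)-q_x(y)|\le b(x)f(y),\qquad b(x)=C|x|^2e^{L|x|}.
\end{equation}
Indeed, (\ref{reg}) gives $f(y-x)\le e^{L|x|}f(y)$. If $|x|\le1/L$, there is no clipping, and (\ref{taylor}) follows from Taylor's theorem. If $|x|>1/L$, it follows because the left side is at most $(e^{L|x|}+2)f(y)$.

\subsubsection{Correction}
If $U_0\,q_x(Y_0)\le f(Y_0-x)$, set $J=0$ and output $Y_0$. Otherwise output $W_J$, where $J$ is the first $j\ge1$ with
\[
U_j\,b(x)f(W_j)<\big(f(W_j-x)-q_x(W_j)\big)_+ .
\]
On the null event that this search is started and never ends, output $Y_0$.

\begin{lemma}\label{l5}
This quantizer has error density $f$ at every input $x\in\R^n$. Its rate for the source $\epsilon X$ satisfies
\[
R\le c\,\epsilon\int|\nabla f|+O\big(\epsilon^2\log(1/\epsilon)\big),\qquad\epsilon\to0 .
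\]
\end{lemma}

\begin{proof}
The event $J=0$ contributes $\min(q_x(y),f(y-x))$ to the output density. Its complement has probability $\delta(x)=\int(f(y-x)-q_x(y))_+dy$. By (\ref{taylor}), the search is rejection sampling from the density $(f(y-x)-q_x(y))_+/\delta(x)$, with success probability $\delta(x)/b(x)$ per trial. The two contributions add up to $f(y-x)$, and $\E[J|x]\le b(x)$.

Given $Z$, the output is a function of $(Y_0,J)$, so $R\le H(Y_0|Z)+H(J)$. We have $\E J\le\E b(\epsilon X)=O(\epsilon^2)$. Comparison with the geometric law gives $H(J)=O(\epsilon^2\log(1/\epsilon))$. Finally,
\[
H(Y_0|Z)=\E\,\frac12\int_{-1}^1H_b\Big(\Phi\Big(\frac u{\epsilon|v(W)|}\Big)\Big)du\le c\,\epsilon\,\E|v(W)|=c\,\epsilon\int|\nabla f| .\qedhere
\]
\end{proof}

\subsection{Optimality at Low Rate}

\begin{theorem}\label{t2}
For $X\sim\mathcal N(0,I_n)$ and every fixed $n\ge1$,
\begin{equation}
\lim_{D\to\infty}\sqrt D\,R^*(D)=\lambda_n,\qquad\lambda_n=c\,n\sqrt{\frac n{n+2}} .
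\end{equation}
\end{theorem}

\begin{proof}
For achievability, convolve the uniform density on the unit ball with the density proportional to $\exp(-\sqrt{1+|s|^2/\eta^2})$. The result $f$ inherits (\ref{reg}) from the second factor. Convolution does not increase total variation, so $\int|\nabla f|\le n$. The second moment $d$ of $f$ tends to $n/(n+2)$ as $\eta\to0$. Lemma~\ref{l5} and (\ref{scale}) give $\limsup\sqrt DR^*(D)\le\lambda_n$.

For the converse we work with the unscaled source. Let $B_\rho$ be the centered ball of radius $\rho$, and put $g(\rho)=\cC(B_\rho)/|B_\rho|$. The Riesz inequality \cite[Thm.~3.7]{liebloss} states that $\int_B\gamma*1_A$ does not decrease when $A$ and $B$ are replaced by centered balls of the same measures. By Lemma~\ref{l2}, $\cC(A)\ge|A|\,g(\rho)$ whenever $|A|=|B_\rho|$.

If $|y|=\rho+u$ with $u$ fixed, then $\gamma(y-B_\rho)\to\Phi(-u)$ as $\rho\to\infty$. Polar coordinates and Fatou's lemma give $\liminf_{\rho\to\infty}\rho\,g(\rho)\ge cn$. For $\rho\le\rho_0$ we have $g(\rho)\ge-\log\gamma(B_{\rho_0})>0$. Hence, for each $\eta\in(0,cn)$, there is a constant $C$ such that
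\[
g(\rho)\ge\frac{cn-\eta}{\rho+C}\qquad\text{for all }\rho>0 .
\]

Take an admissible quantizer of finite rate. Let $T$ have density $|L_t|$, and define $\rho_T$ by $|B_{\rho_T}|=|L_T|$. As in (\ref{moment}), $D\ge\frac n{n+2}\E\rho_T^2$. Lemma~\ref{l1} and Jensen's inequality give
\[
R\ge\E\,g(\rho_T)\ge\frac{cn-\eta}{\sqrt{(n+2)D/n}+C}.
\]
Let $D\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Asymptotic Analysis of Shift-Invariant Quantizers}

The quantizer of Section IV arranges its cells efficiently only near the origin. A shift-invariant quantizer has the same rate wherever the source is centered. We exploit this by averaging the rate over a Gaussian center, which leads to a problem about partitions of Gaussian space.

\subsection{From Rate to Perimeter}

The Gaussian perimeter of a set is
\[
\Per(A)=\sup\Big\{\int_A\big(\dv\zeta-\ip x\zeta\big)\,d\gamma:\ \zeta\in C_c^1(\R^n;\R^n),\ |\zeta|\le1\Big\}.
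\]
We use the standard facts on functions of bounded variation \cite{afp}: compactness, lower semicontinuity, and the coarea and Gauss--Green formulas. We also use the Gaussian isoperimetric inequality $\Per(A)\ge\cI(\gamma(A))$ \cite{borell,st}. Here $\cI=\Phi'\circ\Phi^{-1}$ is concave, and $\cI(u)/u\to\infty$ as $u\to0$.

For a deterministic quantizer $Q$, define
\[
\cE_\epsilon(Q)=\frac1{c\,\epsilon}\int H\big(Q(x+\epsilon X)\big)\,d\gamma(x).
\]
The next lemma bounds this quantity by a perimeter, with no regularity assumed of the cells. Its proof adapts the change of variable of Modica and Mortola \cite{mm}.

\begin{lemma}\label{l6}
Let $\Gamma(x,y)$ be continuous, and suppose that for some $\eta,C>0$,
\[
\eta|y|^2-C(1+|x|^2)\le\Gamma(x,y)\le C(1+|x|^2+|y|^2).
\]
Then there are points $y_i$ and a finite or countable partition $(A_i)$ of $\R^n$, up to null sets, with all $\gamma(A_i)>0$, such that
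\begin{equation}\label{gl}
\infty>\liminf_{\epsilon\to0}\ \inf_Q\Big\{\cE_\epsilon(Q)+\int\Gamma(x,Q(x))\,d\gamma\Big\}
\ge\sum_i\Big\{\Per(A_i)+\int_{A_i}\Gamma(x,y_i)\,d\gamma\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Taking $Q=0$ shows that the lower limit is finite. Choose $\epsilon_k\to0$ and $Q_k$ that attain it. Then $\cE_{\epsilon_k}(Q_k)$ and $\int|Q_k|^2d\gamma$ are bounded. List the cells $A_{k,i}$ of $Q_k$ by decreasing Gaussian measure, adding empty cells if needed. Let $y_{k,i}$ be their reconstruction points, and put $p_{k,i}(x)=P(x+\epsilon_kX\in A_{k,i})$. Below, $\|\cdot\|$ is the norm of $L^1(\gamma)$.

\emph{Step 1: a gradient bound.} For a unit vector $\theta$,
\[
\epsilon_k\ip\theta{\nabla p_{k,i}(x)}=\E\big[\ip\theta X\,1\{x+\epsilon_kX\in A_{k,i}\}\big]\le\cI(p_{k,i}(x)),
\]
because a half-space maximizes the expectation among events of given probability. Let $G(t)=c^{-1}\int_0^t\ell(u)/\cI(u)\,du$. The substitution $u=\Phi(w)$ shows that $G(1)=1$, so $G$ is an increasing homeomorphism of $[0,1]$. The functions $u_{k,i}=G(p_{k,i})$ satisfy $|\nabla u_{k,i}|\le\ell(p_{k,i})/(c\epsilon_k)$. Hence
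\begin{equation}\label{bv}
\sum_i\int|\nabla u_{k,i}|\,d\gamma\le\cE_{\epsilon_k}(Q_k).
\end{equation}

\emph{Step 2: smoothing changes the cells little.} Let $\xi,X,X'$ be independent with law $\gamma$. Since $u(1-u)\le\ell(u)$,
\[
P\big(Q_k(\xi+\epsilon_kX)\ne Q_k(\xi+\epsilon_kX')\big)\le c\,\epsilon_k\,\cE_{\epsilon_k}(Q_k)\to0 .
\]
The law of $(\xi+\epsilon_kX,\,X'-X)$ converges in total variation to that of $(\xi,\sqrt2X)$. Therefore $P(Q_k(\xi)\ne Q_k(\xi+\epsilon_k\sqrt2X))\to0$. The density of $X$ is at most $2^{n/2}$ times that of $\sqrt2X$, so
\[
e_k:=\sum_i\|p_{k,i}-1_{A_{k,i}}\|=2P\big(Q_k(\xi)\ne Q_k(\xi+\epsilon_kX)\big)\to0 .
\]
By continuity of $G$, also $\|u_{k,i}-1_{A_{k,i}}\|\to0$ for each $i$.

By (\ref{bv}) and compactness, we may pass to a subsequence along which every $u_{k,i}$ converges in $L^1(\gamma)$. The limits are indicators of disjoint sets $A_i$. Lower semicontinuity and Fatou's lemma give
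\begin{equation}\label{lsc}
\sum_i\Per(A_i)\le\liminf_k\cE_{\epsilon_k}(Q_k).
\end{equation}

\emph{Step 3: no mass is lost.} Fix $M>2$, and let $k$ be so large that $3e_k\le1/M$. For $i>M$,
\[
\gamma\{p_{k,i}>\tfrac13\}\le\gamma(A_{k,i})+3e_k\le2/M .
\]
Put $\omega_M=(G(\frac12)-G(\frac13))\frac M2\cI(\frac2M)$, which tends to infinity with $M$. The coarea formula and the isoperimetric inequality give
\[
\int|\nabla u_{k,i}|\,d\gamma\ge\int_{1/3}^{1/2}\cI\big(\gamma\{p_{k,i}>t\}\big)\,dG(t)
\ge\omega_M\,\gamma\{p_{k,i}>\tfrac12\}
\ge\omega_M\big(\gamma(A_{k,i})-2\|p_{k,i}-1_{A_{k,i}}\|\big).
\]
Thus $\sum_{i>M}\gamma(A_{k,i})\le\cE_{\epsilon_k}(Q_k)/\omega_M+2e_k$. Letting $k\to\infty$ and then $M\to\infty$ shows that $\sum_i\gamma(A_i)=1$.

\emph{Step 4: the reconstruction points.} Discard the null sets among the $A_i$. For each remaining $i$, the sequence $y_{k,i}$ is bounded, because $\int|Q_k|^2d\gamma$ is. Along a further subsequence, $y_{k,i}\to y_i$ for all such $i$. Then $Q_k$ converges in measure to the map equal to $y_i$ on $A_i$. Fatou's lemma for the integral of $\Gamma$, together with (\ref{lsc}), gives (\ref{gl}).
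\end{proof}

\subsection{Perimeter of a Gaussian Partition}

Applying the isoperimetric inequality to each cell separately ignores the fact that the cells must fit together. To account for this, we recall a theorem of Milman and Neeman.

\begin{bubble}[\cite{mn}]
Let $2\le q\le m+1$, and let $v_1,\dots,v_q>0$ sum to one. There are $q$ equidistant points in $\R^m$ whose Voronoi cells have Gaussian measures $v_1,\dots,v_q$. These cells minimize the sum of the Gaussian perimeters among all partitions of $\R^m$ with these measures.
\end{bubble}

\begin{lemma}\label{l7}
Every finite or countable partition $(A_i)$ of $\R^n$ satisfies
\[
\sum_i\Per(A_i)\ge\sqrt2\Big(\sum_i\Big|\int_{A_i}x\,d\gamma\Big|-4\Big).
\]
\end{lemma}

\begin{proof}
Merging the cells of index $q$ and above does not increase the left side. By letting $q\to\infty$, it suffices to treat $q$ cells, of measures $v_i>0$. The case $q=1$ is trivial.

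Adding unused coordinates changes neither measures nor perimeters, so the multi-bubble theorem applies for every $q$. Up to a rotation, the minimizer has cells
\[
\Omega_i=\{z:\ z_i+b_i\ge z_j+b_j\text{ for all }j\le q\}
\]
for some $b\in\R^q$. On every face of $\Omega_i$, the $i$th component of the outer normal is $-1/\sqrt2$. The Gauss--Green formula gives $\Per(\Omega_i)=\sqrt2\int_{\Omega_i}z_i\,d\gamma$.

Let $\xi_1,\dots,\xi_q$ be independent standard normal variables, and put $Y=\max_i(\xi_i+b_i)$. Let $y_0$ be the median of $Y$, and put $t_i=y_0-b_i\ge0$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Y\le1$, so $\E Y\ge y_0-1$. Therefore
\begin{equation}\label{simplex}
\frac1{\sqrt2}\sum_i\Per(A_i)\ge\E Y-\sum_iv_ib_i\ge\sum_iv_it_i-1 .
\end{equation}
Index $i$ attains the maximum whenever $\xi_i>t_i$ and $\max_{j\ne i}(\xi_j+b_j)\le y_0$. These two events are independent, so
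\[
v_i\ge\tfrac12\Phi(-t_i)\ge\tfrac12\Phi'(t_i+1)\ge e^{-(t_i+3)^2/2}.
\]
Jensen's inequality on $A_i$, applied to $e^{\ip\theta x}$ and optimized over $\theta$, gives
\[
\Big|\int_{A_i}x\,d\gamma\Big|\le v_i\sqrt{2\log(1/v_i)}\le v_i(t_i+3).
\]
Sum over $i$ and use (\ref{simplex}).
\end{proof}

\subsection{The Loss Due to Shift Invariance}

\begin{theorem}\label{t3}
Let $X\sim\mathcal N(0,I_n)$. For every $n\ge2$,
\begin{equation}\label{strict}
\liminf_{D\to\infty}\sqrt D\,R^{\rm si}(D)>\lambda_n ,
\end{equation}
and
\begin{equation}\label{sharp}
\sqrt2\,cn\,(1-6n^{-1/3})\le\liminf_{D\to\infty}\sqrt D\,R^{\rm si}(D)\le\limsup_{D\to\infty}\sqrt D\,R^{\rm si}(D)\le\sqrt2\,cn .
\end{equation}
In particular, the upper and lower limits of $R^{\rm si}(D)/R^*(D)$ as $D\to\infty$ both tend to $\sqrt2$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $Q_Z$ be shift-invariant, with distortion at most $d$ and rate $R$ for the source $\epsilon X$. Let $\xi\sim\gamma$ be independent of $Z$, and put $S=Q_Z(\xi)-\xi$. By shift invariance, $S$ is independent of $\xi$, $\E|S|^2\le d$, and $\E\,\cE_\epsilon(Q_Z)=R/(c\epsilon)$. Let $\Sigma$ denote the right side of (\ref{gl}). Averaging over $Z$ gives
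\begin{equation}\label{master}
\frac R{c\,\epsilon}+\E\,\Gamma(\xi,\xi+S)\ge\Sigma-o(1),
\end{equation}
where neither $\Sigma$ nor the $o(1)$ term depends on the quantizer. We use two choices of $\Gamma$.

\emph{Proof of (\ref{strict}).} Take $d=n/(n+2)$, and let $\psi(s)=\frac12s\,(3-|s|^2)_+$. This field is Lipschitz and compactly supported. It satisfies $|\psi|\le1$, with equality only on the unit sphere. Almost everywhere,
\begin{equation}\label{calib}
\dv\psi(s)+\tfrac{n+2}2|s|^2\ge\tfrac{3n}2,
\end{equation}
with equality for $|s|<\sqrt3$ and strict inequality for $|s|>\sqrt3$. Choose
\[
\Gamma(x,y)=\tfrac{n+2}2|x-y|^2+\ip x{\psi(x-y)} .
\]
Testing $\Per(A_i)$ with the field $\psi(\cdot-y_i)$ and using (\ref{calib}) gives $\Sigma\ge3n/2$.

Suppose that equality holds. By the Gauss--Green formula, the perimeter measure of $A_i$ is then carried by the unit sphere around $y_i$. So $1_{A_i}$ is almost everywhere constant inside that sphere, and also outside it. Equality in (\ref{calib}) makes $A_i$ bounded. Hence each $A_i$ is a unit ball. Nonoverlapping unit balls form a locally finite family, so their closures would cover all of $\R^n$. Every boundary point of one ball would then lie in another. This is impossible for $n\ge2$, since a ball touches the others in only finitely many points.

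Thus $\Sigma=3n/2+\delta$ for some $\delta>0$. By independence, $\E\ip\xi{\psi(-S)}=0$, so $\E\,\Gamma\le n/2$. Now (\ref{master}) gives $R/(c\epsilon)\ge n+\delta-o(1)$, and (\ref{scale}) gives (\ref{strict}).

\emph{Lower bound in (\ref{sharp}).} Take $d=n^{4/3}$ and $a(y)=y/\sqrt{1+|y|^2}$, and choose
\[
\Gamma(x,y)=\eta|y|^2-\sqrt2\,\ip x{a(y)} .
\]
Since $|a|\le1$, Lemma~\ref{l7} gives $\Sigma\ge-4\sqrt2$. Gaussian integration by parts, conditionally on $S$, and Jensen's inequality give
\[
\E\ip\xi{a(\xi+S)}=\E\dv a(\xi+S)\ge\E\frac{n-1}{\sqrt{1+|\xi+S|^2}}\ge\frac{n-1}{\sqrt{1+n+d}} .
\]
Insert this in (\ref{master}), and let $\epsilon\to0$ and then $\eta\to0$. By (\ref{scale}),
\[
\liminf_{D\to\infty}\frac{\sqrt DR^{\rm si}(D)}{\sqrt2\,c}\ge(n-1)\sqrt{\frac d{1+n+d}}-4\sqrt d\ge n-1-\tfrac92n^{2/3}\ge n-6n^{2/3}.
\]

\emph{Upper bound in (\ref{sharp}).} We use the Poisson functional representation \cite{leg} of the Gaussian channel. Let $(y_i,t_i)$ be a Poisson process of unit intensity on $\R^n\times(0,\infty)$. Map $x$ to the point $y_i$ that minimizes $t_i/\gamma(y_i-x)$. This quantizer is shift-invariant.

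Order the points by $T_i=t_i/\gamma(y_i)$. Then $T_1<T_2<\cdots$ is a Poisson process of unit rate, with independent marks $y_i\sim\gamma$. The input $0$ is mapped to $y_1$, so $d=n$. Put $\tau_i=\log(T_i/T_1)$. An index $i\ge2$ is selected for the input $\epsilon X$ only if $\epsilon\ip{y_i-y_1}X\ge\tau_i$. Given the process, this event has probability $\Phi(-\tau_i/(\epsilon|y_i-y_1|))\le\frac12$.

The selection indicators for $i\ge2$ determine the output, so its entropy is at most the sum of their entropies. The points $\tau_i$, $i\ge2$, have mean measure $e^\tau d\tau$ on $(0,\infty)$. With $\Lambda=|y_2-y_1|$, we obtain
\[
R\le\E\int_0^\infty H_b\Big(\Phi\Big(\frac{-\tau}{\epsilon\Lambda}\Big)\Big)e^\tau d\tau
=\epsilon\,\E\Big[\Lambda\int_0^\infty H_b(\Phi(-u))\,e^{\epsilon\Lambda u}\,du\Big].
\]
We have $H_b(\Phi(-u))=O(e^{-u^2/4})$ and $\Lambda u\le(\Lambda^2+u^2)/2$, so dominated convergence applies for $\epsilon\le\frac14$. Hence $\limsup R/\epsilon\le c\,\E\Lambda\le c\sqrt{2n}$, and (\ref{scale}) gives the bound.

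The last assertion follows from (\ref{sharp}) and Theorem~\ref{t2}.
\end{proof}

\section{Discussion}

Whether nonuniform dithering helps under an independence constraint depends on the dimension. For scalar sources with a unimodal density, no compander and no other randomized design improves on the conventional entropy coded dithered quantizer, at any rate. For such sources, the variable rate gains reported in \cite{ar} could only have been obtained by giving up independence. For white Gaussian vectors at low rate, a nonuniform quantizer keeps exact independence and strictly outperforms every shift-invariant one. In that limit, its distortion at equal rate is smaller than that of componentwise dithering by the factor $(n+2)/3$. It is smaller than that of the best shift-invariant quantizer by a factor that tends to two.

Theorem~\ref{t2} also shows how far any fixed dimension is from the infinite-dimensional bound. For the Gaussian source, the rate-distortion function with independent error is $\frac n2\log(1+n/D)$ per $n$ samples \cite{ar,dog}, which decays as $1/D$. The least rate in a fixed dimension decays only as $1/\sqrt D$.

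The order of limits in Theorem~\ref{t3} matters: the rate per vector tends to zero first. The theorem makes no claim about a fixed rate per sample. We do not know whether $R^{\rm si}(D)>R^*(D)$ at every $D$ when $n\ge2$, nor which scalar quantizer is optimal for a general multimodal source.

\end{document}
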